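# PLOD: Product Lookahead On Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive diffusion protects sensitive information by moving transmission probability toward low-degree users while preserving its total. Simulations have shown that this postpones cascades. We ask how much of the network must be known in order to prevent them, when every sender has to keep its own total. For the configuration model with power-law exponent $\tau$ and minimum degree at least two, we give the exact answer. A policy that sees degrees within $r$ hops can create a positive cascade threshold if and only if $\tau>2+\kappa^{-r}$, where $\kappa-1$ is the number of edges that a sender of minimum degree is able to close. The exponent is attained by **PLOD** (**P**roduct **L**ookahead **O**n **D**egrees), a decentralized rule that needs one noisy reading of each outermost degree. The impossibility result covers centralized adaptive policies with exact readings. We also prove that minimizing the expected reach within the visible region needs exponentially more hops than **PLOD** as $\tau\downarrow2$, whenever $\kappa\ge2$.

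## Introduction

Hubs make sensitive information hard to contain. In a random network with power-law exponent $2<\tau\le3$, every positive transmission probability gives a single source a positive chance of reaching a constant fraction of the users (Cohen et al. 2000; Newman 2002; Janson 2009). The usual remedies remove hubs or weaken their edges, and so reduce the amount of communication.

Lu et al. (2018) propose to redirect communication instead. Their algorithm BLAG moves probability from edges leading to high-degree users onto edges leading to low-degree users, with the sum held fixed. It operates in a *semi-informed network*, where some neighborhoods are known and other degrees must be learned from noisy trials. In their cascade experiment, half of the edges are closed and the probability on the other half is doubled, which delays the cascade.

This leaves open what the informed part of the network is worth. **How many hops must be informed before redirection alone can prevent a cascade?** We study the case in which no sender's total may be reduced. A sender surrounded by hubs must then transmit to some of them, and each hub it reaches transmits at full strength. The danger has to be avoided earlier, by users who see only part of it.

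The obvious use of a larger view is to minimize the expected number of users reached within it. This ignores a hub that can still be avoided, although that hub uses up a later sender's freedom to close edges. Our rule **PLOD** charges for such hubs by taking geometric means over the most dangerous branches.

The contributions are the following.

- We determine the critical exponent $2+\kappa^{-r}$ for every radius $r$, including the behavior at equality. When $\kappa\ge2$ and $2<\tau\le3$, the least sufficient radius is $\lfloor\log_\kappa\frac1{\tau-2}\rfloor+1$.
- For general degree laws with $\kappa\ge2$, we show that some finite radius suffices exactly when the degree has a finite moment of some order greater than one.
- We prove that the expected-reach rule fails whenever $\tau\le2+1/((\kappa-1)r+1)$. It therefore needs a radius of order at least $1/(\tau-2)$.

## Preliminary

### Network Model

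The network $G_n$ is the configuration model: $n$ nodes have prescribed degrees, all at least two, and their half-edges are paired uniformly at random. We assume that the degree of a uniform node converges in distribution to a variable $D$, and that the average degree converges to $\mathbb ED<\infty$. The *forward degree* $\xi$ has law
$$\mathbb P(\xi=x)=\frac{(x+1)\mathbb P(D=x+1)}{\mathbb ED}.$$
Let $d\ge1$ be the smallest value of $\xi$. We say that $D$ has *exponent* $\tau>2$ if $\mathbb P(D\ge x)=\Theta(x^{1-\tau})$. In that case $\mathbb P(\xi\ge x)=\Theta(x^{-(\tau-2)})$.

Let $S_t$ be the set of **sensitive** nodes after $t$ slots, where $S_0$ consists of one uniform source. Put $I_0=S_0$ and $I_t=S_t\setminus S_{t-1}$. In slot $t+1$, each node of $I_t$ transmits along its *target edges*, which are its edges to nodes outside $S_t$. Given their probabilities, transmissions succeed independently, and every recipient becomes sensitive. Thus each user forwards once, as in the independent cascade model (Kempe, Kleinberg, and Tardos 2003). The final sensitive set is $S_\infty$.

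Fix a boost factor $C>1$ and a baseline probability $0<\beta\le1/C$.

**Definition 1.** A probability vector for a sender with $x$ target edges is *valid* if it belongs to
$$\mathcal P_x=\Big\{p\in[0,C\beta]^x:\ \sum_i p_i=\beta x\Big\}.$$

Closing half of the edges and doubling the rest corresponds to $C=2$. Lu et al. allow transfers between any two target edges. Here both edges must leave the same sender, and our impossibility results depend on this requirement.

**Definition 2.** Let $r\ge1$. Before slot $t+1$, the nodes within distance $r-1$ of $S_t$ are *informed*: their edges are known. Nodes at distance $r$ are *uninformed*, and only their degrees can be read. An *$r$-hop policy* chooses valid vectors for all senders using these edges and degrees, the past, and independent randomness.

A policy may coordinate all senders and may depend on $n$, $\beta$ and the degree law.

### Problem Statement

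A policy *contains* the cascade if
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb P(|S_\infty|>\ell)=0.$$
A class of policies *fails* if there is $\varepsilon>0$ such that, for all large $n$, every policy in the class satisfies
$$\mathbb P(|S_\infty|\ge\varepsilon n)\ge\varepsilon.$$
We seek the radii $r$ for which some policy contains the cascade for all sufficiently small $\beta$. We call these radii *sufficient*.

## Problem Formulation

### Mapping Adaptive Diffusion into a Branching Process

We use the standard local limit of $G_n$ (van der Hofstad 2024, Theorem 4.1). For every fixed radius, the ball around a uniform node converges in law to the corresponding ball in a random tree. The root of this tree has $D$ children, and every other node $v$ has an independent number $\xi_v$ of children, distributed as $\xi$.

- **View.** The view $A_v$ records the offspring numbers in generations $0,\dots,r-1$ of the ordered subtree rooted at $v$. We consider only views of positive probability.
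- **Extended view.** The extended view $A_v^+$ also records generation $r$. It consists of $\xi_v$ and the views of the children of $v$. The parent of $v$ acts knowing $A_v$, and $v$ acts knowing $A_v^+$.
- **Blocking number.** A valid vector uses at least $\lceil x/C\rceil$ edges. Define
$$k(x)=x-\lceil x/C\rceil+1,\qquad \kappa=k(d),\qquad N=\kappa^r,\qquad\gamma=1-1/C.$$

The function $k$ is nondecreasing and satisfies $\gamma x\le k(x)\le x$. At a node with $d$ children, any $\kappa$ target edges together carry probability at least
$$b:=\beta\big(d-C(d-\kappa)\big)>0.\tag{1}$$

### The Expected-Reach Rule

The *successors* of a directed edge $e$ with head $w$ are the directed edges leaving $w$ other than the reverse of $e$. There are $\xi_e=\deg(w)-1$ of them. Set
$$V_0(e)=\xi_e,\qquad V_j(e)=\xi_e+\min_{p\in\mathcal P_{\xi_e}}\sum_f p_fV_{j-1}(f),$$
where $f$ runs over the successors. On a tree we identify a node with the edge from its parent. Then $\beta V_j(v)$ is the least expected number of nodes reached from $v$ within $j+1$ slots.

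An *expected-reach policy* is an $r$-hop policy in which every sender minimizes $\sum_e p_eV_{r-1}(e)$ over valid vectors, with ties resolved arbitrarily. For $r=1$ this is the linear objective of BLAG, applied to each sender with exact degrees.

## Algorithm

### Product Scores

For $x$ real numbers, let $\operatorname{Top}(y_1,\dots,y_x)$ be the average of the $k(x)$ largest. As a maximum of averages, $\operatorname{Top}$ is monotone and subadditive. Define
$$\Psi_0(e)=\log\xi_e,\qquad\Psi_j(e)=\log\xi_e+\operatorname{Top}\big(\Psi_{j-1}(f):f\text{ succeeds }e\big).\tag{2}$$
Thus $\exp\Psi_j(e)$ is a forward degree multiplied by a geometric mean. The mean includes the $k(\xi_e)-1$ worst branches, even though the next sender could close them.

### Exact Forwarding Algorithm

A trial on a node $w$ returns $\deg(w)+\eta_w$. The errors are i.i.d., independent of the graph, and satisfy $\mathbb E\eta_w^2<\infty$. This includes Gaussian errors and exact readings.

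> **Algorithm 1: PLOD**, at a sender with $x$ target edges
>
> 1. Consider the non-backtracking walks of length $r$ that start with a target edge.
> 2. For the last edge $e$ of such a walk, with head $w$, set $\widehat\Psi_0(e)=\log\max\{1,\deg(w)+\eta_w-1\}$.
> 3. Work backward using the recursion in (2) to obtain $\widehat\Psi_{r-1}$ on the target edges.
> 4. Sort the target edges by increasing score, breaking ties uniformly at random.
> 5. In this order, give each edge probability $C\beta$, or whatever remains of the total $\beta x$ if that is smaller.

The algorithm does not use the degree law. For $r=1$ with exact readings, it is an expected-reach policy.

### Complexity

All scores can be computed in $r$ passes over the directed edges. At a node $w$, every required value of $\operatorname{Top}$ omits one outgoing score. All these values can therefore be read from the $k(\deg(w)-1)+1$ largest outgoing scores. With linear-time selection, also in place of the sort in step 4, the total cost is $O(r|E|)$ arithmetic operations.

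## Threshold Analysis

All proofs appear in the Appendix.

### Cascade Threshold of PLOD

**Theorem 1.** *If $\mu:=\mathbb E\xi^{1/N}<\infty$, there is $\beta_0>0$ such that **PLOD** contains the cascade for every $\beta<\beta_0$. With exact readings, one may take*
$$\beta_0=\min\big\{1/C,\ (\gamma/\mathrm e)^{\kappa+\kappa^2+\dots+\kappa^r}\mu^{-N}\big\}.$$

The reason is that each application of $\operatorname{Top}$ multiplies the available exponential moment by $\kappa$. For labels $z_u$ on a tree, put $R_0[z](v)=z_v$ and
$$R_j[z](v)=\operatorname{Top}\big(R_{j-1}[z](w):w\text{ is a child of }v\big).$$

**Lemma 1.** *Fix a finite tree of depth $j$ rooted at $v$, in which every node above generation $j$ has at least $d$ children. Suppose the labels in generation $j$ are independent and satisfy $\mathbb E\,\mathrm e^{\theta z_u}\le m$, where $\theta>0$. Then*
$$\mathbb E\exp\big(\theta\kappa^jR_j[z](v)\big)\le(\mathrm e/\gamma)^{\kappa+\dots+\kappa^j}m^{\kappa^j}.$$

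### Optimality of the Derived Exponent

**Theorem 2.** *Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. If $\mathbb E\min_i\xi_i=\infty$, the class of all $r$-hop policies fails for every $0<\beta\le1/C$.*

The next two lemmas apply both to the class of all $r$-hop policies and to the class of expected-reach policies. Let $\mathcal A(v)$ be the set of vectors that the class permits at a tree node $v$. In both cases this is a nonempty polytope determined by $A_v^+$. For a function $g$ from views to $[0,\infty]$, define
$$(Tg)(A)=\mathbb E\Big[\min_{p\in\mathcal A(v)}\sum_{w\text{ child of }v}p_wg(A_w)\ \Big|\ A_v=A\Big],\tag{3}$$
with $0\cdot\infty=0$. Write $\mathbf 1_B$ for the indicator of a view $B$.

**Lemma 2.** *If $(T^L\mathbf 1_B)(B)>1$ for some view $B$ and some $L\ge1$, the class fails.*

**Lemma 3.** *Fix a view $B$ and put $\Gamma=T^{r+1}\mathbf 1_B$. There is $c>0$ such that, for every possible $x$,*
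$$\mathbb P\big(\Gamma(A_v)\ge cx\mid\xi_v=x\big)\ge3/4.$$

Together, the two theorems answer our question.

**Corollary 1.**

*(a) If $D$ has exponent $\tau$, the radius $r$ is sufficient if and only if $\tau>2+\kappa^{-r}$.*

*(b) If $\kappa\ge2$, some finite radius is sufficient if and only if $\mathbb ED^{1+s}<\infty$ for some $s>0$.*

*(c) If $\kappa=1$, each radius is sufficient if and only if $\mathbb ED^2<\infty$.*

Removing the boost limit, so that the only upper bound is $p_i\le1$, gives the critical exponent $2+d^{-r}$. Indeed, Theorem 1 applies with $C=d+1$, for which $\kappa=d$. Theorem 2 applies for $\beta<1$ with $C=1/\beta$, for which $\kappa\le d$.

### Superiority over the Expected-Reach Rule

**Theorem 3.** *If $D$ has exponent*
$$\tau\le2+\frac1{(\kappa-1)r+1},$$
*the class of expected-reach policies of radius $r$ fails for every $0<\beta\le1/C$.*

For $\kappa,r\ge2$ we have $\kappa^r>(\kappa-1)r+1$. There is then a whole interval of exponents on which **PLOD** has a positive threshold with noisy readings, while expected-reach policies have none with exact readings.

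## Numerical Illustration

We evaluate the bounds for $C=2$ and minimum degree five, values that occur in the experiments of Lu et al. These give $d=4$ and $\kappa=3$. The entries follow from the theorems and involve no simulation.

| Exponent $\tau$ | Least sufficient radius (attained by **PLOD**) | Radius needed by expected reach |
|---|---|---|
| 2.5 | 1 | 1 |
| 2.2 | 2 | at least 3 |
| 2.1 | 3 | at least 5 |
| 2.02 | 4 | at least 25 |

## Related Works

The closest work is Lu et al. (2018), from which we take probability-preserving redirection and the distinction between informed and uninformed nodes. Their analysis concerns regret within one slot, and their evidence on cascades is experimental.

Degree-dependent transmission is known to restore thresholds on scale-free networks (Hooyberghs et al. 2010; Baxter and Timár 2021). Bartha, Komjáthy, and Valesin (2026) prove phase diagrams for degree-penalized contact processes, including extinction under a fractional moment condition. In these models the rate of an edge is a function of its two endpoint degrees, and a sender's total is not preserved. Local immunization (Cohen, Havlin, and ben-Avraham 2003; Britton, Janson, and Martin-Löf 2007) removes nodes, and Gómez-Gardeñes, Echenique, and Moreno (2006) study a version that uses a fixed radius. We know of no earlier determination of the optimal critical exponent as a function of the information radius.

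Several of our tools are classical. $\operatorname{Top}$ is an empirical conditional value-at-risk (Rockafellar and Uryasev 2000). Charging for threats before they become unavoidable follows the spirit of the potential of Erdős and Selfridge (1973). Operators like (3) occur in branching Markov decision chains (Rothblum and Whittle 1982). Limited search on random trees has been studied for finding a single good path (Karp and Pearl 1983; Pemantle 2009).

## Conclusion

When every sender keeps its total transmission probability, each additional informed hop divides the range of uncontrollable power-law exponents by exactly $\kappa$. A product score attains this rate, and expected-reach minimization does not. We have not optimized $\beta_0$, whose stated value is very small for large $r$, and we do not claim that Theorem 3 is sharp. Networks with degree-one nodes or degree correlations, including preferential attachment graphs, are outside our results.

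## Appendix

**Proof of Lemma 1:** Let $X_1,\dots,X_x$ be independent, with $x\ge d$ and $\mathbb E\,\mathrm e^{\theta X_i}\le m$. Put $k=k(x)$. Bounding a maximum over $k$-subsets by their sum gives
$$\mathbb E\,\mathrm e^{\theta k\operatorname{Top}(X)}\le\binom xk m^k\le(\mathrm e m/\gamma)^k.$$
Since $k\ge\kappa$, Jensen's inequality yields
$$\mathbb E\,\mathrm e^{\theta\kappa\operatorname{Top}(X)}\le(\mathrm e m/\gamma)^\kappa.$$
Disjoint subtrees carry independent labels, so we may apply this bound $j$ times. $\blacksquare$

**Proof of Theorem 1:** We first work on the limiting tree.

*Revealing one generation.* Set $\Psi_{-1}=0$. Monotonicity and subadditivity of $\operatorname{Top}$ give, by induction on $j\ge0$,
$$\Psi_j(v)\le\Psi_{j-1}(v)+R_j[\log\xi](v).$$
The view $A_v$ determines $\Psi_{r-1}(v)$ and the shape of the subtree down to generation $r$. The offspring numbers in that generation remain independent. Lemma 1 with $\theta=1/N$ therefore gives
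$$\mathbb E\big[\mathrm e^{\Psi_r(v)}\mid A_v\big]\le K_1\mathrm e^{\Psi_{r-1}(v)},\qquad K_1=(\mathrm e/\gamma)^{\kappa+\dots+\kappa^r}\mu^N.\tag{4}$$

*Making one decision.* Put $\nu_u=\log(1+|\eta_u|)$. For $x,y\ge1$ we have $|\log x-\log y|\le\log(1+|x-y|)$. Induction then gives $|\widehat\Psi_j(w)-\Psi_j(w)|\le R_j[\nu](w)$.

If **PLOD** gives a child $w$ of $v$ positive probability, the score of $w$ is at most the $k(\xi_v)$-th largest score. It is therefore at most $\operatorname{Top}$ of the children's scores. Hence
$$\Psi_{r-1}(w)\le\Psi_r(v)-\log\xi_v+R_r[\nu](v)+R_{r-1}[\nu](w),$$
and so
$$\sum_wp_w\mathrm e^{\Psi_{r-1}(w)}\le\mathrm e^{\Psi_r(v)}\,\frac1{\xi_v}\sum_wp_w\mathrm e^{R_r[\nu](v)+R_{r-1}[\nu](w)}.\tag{5}$$
With exact readings, the right side equals $\beta\mathrm e^{\Psi_r(v)}$. In general, use $p_w\le C\beta$, the Cauchy–Schwarz inequality, and Lemma 1 with $\theta=2$ for the nonnegative labels $\nu$. Given $A_v^+$, the expectation of (5) is then at most $K_2\beta\mathrm e^{\Psi_r(v)}$, where $K_2$ does not depend on $A_v^+$ or $\beta$. With exact readings we take $K_2=1$.

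*Extinction.* For $t\ge1$, let $\mathcal F_t$ record the first $t$ slots, together with all offspring numbers and errors through generation $t+r-1$. The variable
$$\Phi_t=\sum_{v\in I_t}\mathrm e^{\Psi_{r-1}(v)}\ \ge\ |I_t|$$
is $\mathcal F_t$-measurable. The new offspring numbers and errors used in slot $t+1$ lie in generation $t+r$ and are independent of $\mathcal F_t$. By (4) and (5),
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\beta K_1K_2\Phi_t.$$
Since $\Phi_1$ is almost surely finite, $\beta K_1K_2<1$ implies $\mathbb E[\sum_{t\ge1}|I_t|\mid\mathcal F_1]<\infty$ almost surely. Thus the cascade on the tree is almost surely finite.

Finally, $|S_\infty|>\ell$ holds exactly when $|S_\ell|>\ell$. The probability of this event, given the graph and the source, depends only on the ball of radius $\ell+r$ around the source. By local convergence, its probability in $G_n$ tends to its probability on the tree. Letting $\ell\to\infty$ proves containment. $\blacksquare$

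**Proof of Lemma 2:** We construct a bounded weight that grows under every permitted decision, and then follow it in $G_n$.

*Step 1: the weight.* Define $T_M$ by inserting in (3) the indicator that every offspring number in $A_v^+$ is at most $M$. The minimum in (3) may be taken over the finitely many vertices of $\mathcal A(v)$, so it commutes with increasing limits. By monotone convergence and induction, $T_M^L\mathbf 1_B\uparrow T^L\mathbf 1_B$.

Fix $M$ and $\lambda>1$ with $(T_M^L\mathbf 1_B)(B)=\lambda^L$, and put
$$h=\sum_{j=0}^{L-1}\lambda^{-j}T_M^j\mathbf 1_B.$$
This function is finite, has finite support, and satisfies $h(B)\ge1$. The operator $T_M$ is positively homogeneous and superadditive, and $T_M^L\mathbf 1_B\ge\lambda^L\mathbf 1_B$. Consequently,
$$T_Mh\ge\lambda h.\tag{6}$$
For an extended view with entries at most $M$, write
$$Q(A_v^+)=\min_{p\in\mathcal A(v)}\sum_wp_wh(A_w)\ \le\ Q_*:=M\max h.$$

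*Step 2: exposing the graph.* Our assumptions make the degrees uniformly integrable. Small sets therefore have small total degree, and hence small neighborhoods. Iterating this observation gives, for each $\delta\in(0,1)$, an $\varepsilon>0$ with the following property for large $n$ and every pairing:

> (U) The nodes within distance $r$ of any set of at most $\varepsilon n$ nodes have total degree at most $\delta n$.

In *round* $t$, just before slot $t+1$, we pair all unpaired half-edges of nodes within distance $r-1$ of $S_t$. We do so one at a time, choosing each partner uniformly among the other unpaired half-edges. This reveals everything the policy may use. Let $\mathcal G_t$ be the history before round $t$, including $S_t$.

Call a node *untouched* if none of its half-edges is paired. For $t\ge1$, the nodes processed in round $t$ are determined by $\mathcal G_t$. They lie within distance $r$ of $S_{t-1}$, so none is untouched.

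A *branch* at time $t\ge1$ is an exposed tree of depth $r-1$, rooted at some $v\in I_t$, with these properties:

- Its only sensitive node is $v$, and its view has positive weight $h$.
- Apart from the edge along which $v$ was reached, every paired half-edge of its nodes belongs to a tree edge.
- Its unpaired half-edges, called *tips*, all lie at depth $r-1$.

We maintain a family of node-disjoint branches. Let $Z_t$ be their number and $H_t$ their total weight. Since $h$ has finite support, $Z_t$ is at most a constant times $H_t$. Each branch has at most $M^r$ tips.

*Step 3: one round.* Condition on $\mathcal G_t$, and suppose that $|S_t|\le\varepsilon n$ and $Z_t>0$. Pair the tips first, branch by branch, and then finish the round.

A branch *extends* if its tips are all unpaired when its turn starts, and each is then joined to a currently untouched node of degree at most $M+1$. Its *protected* half-edges are its unpaired tips before its turn and, if it extends, the unpaired half-edges of its new nodes after its turn. A pairing is a *hit* if the randomly chosen partner is protected. Protected half-edges can be paired in this round only through hits. A branch is *clean* if it extends and is never hit.

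For branch $i$, with view $A_i$, define
$$Y_i=\begin{cases}Q_*&\text{if it is hit before its turn},\\ Q(A_i^+)&\text{if it extends},\\0&\text{otherwise}.\end{cases}$$
If the round has $J$ hits, then
$$\sum_{i\text{ clean}}Q(A_i^+)\ge\sum_iY_i-Q_*J.\tag{7}$$

Fix $\zeta>0$. By (U), at most $\delta n$ half-edges belong to touched nodes throughout the round. For small $\delta$ and large $n$, each tip therefore finds an untouched node of degree $x+1$ with conditional probability at least $(1-\zeta)\mathbb P(\xi=x)$, for every $x\le M$. By (6),
$$\mathbb E[Y_i\mid\text{history before turn }i]\ge(1-\zeta)^{M^r}\lambda h(A_i).\tag{8}$$
This also holds for a branch that was already hit, because $Q_*\ge T_Mh$.

There are at most $M^{r+1}Z_t$ protected half-edges at any moment, and at least $2n-\delta n\ge n$ possible partners. The round has at most $\delta n$ pairings. Thus the conditional hit probabilities sum to at most $\delta M^{r+1}Z_t$.

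*Step 4: one slot.* The target edges of a clean root $v$ are exactly its child edges. Its non-backtracking walks of length $r$ along these edges stay in the extended tree, so the policy uses a vector in $\mathcal A(v)$. No other sender is adjacent to a non-root node of this tree. Each child reached by $v$ whose view has positive weight therefore starts a new branch. These branches are disjoint, and we take them as the family at time $t+1$.

Given the round and the policy's choices, $H_{t+1}$ is a sum of at most $MZ_t$ independent bounded variables. Its mean is at least the left side of (7).

Now center these variables, the $Y_i$, and the hit indicators at their respective conditional means. This produces three martingale sums, each with conditional mean zero and second moment $O(Z_t)$. For the hit indicators, the second moment is bounded by the expected sum of the hit probabilities. By (7) and (8),
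$$H_{t+1}\ge(1-\zeta)^{M^r}\lambda H_t-Q_*\delta M^{r+1}Z_t+X,$$
where $\mathbb E[X\mid\mathcal G_t]=0$ and $\mathbb E[X^2\mid\mathcal G_t]\le KH_t$. The constant $K$ does not depend on $n$ or the policy.

Choose $\zeta$ and then $\delta$ so that $H_{t+1}\ge(1+2\rho)H_t+X$ for some $\rho>0$. Cantelli's inequality gives
$$\mathbb P\big(H_{t+1}\ge(1+\rho)H_t\mid\mathcal G_t\big)\ge\Big(1+\frac K{\rho^2H_t}\Big)^{-1}.\tag{9}$$

*Step 5: iteration.* By local convergence, with probability bounded away from zero, round $0$ exposes a tree in which the source has $d+1$ children, all with view $B$. Any valid vector reaches at least one of them with probability at least $\beta$. We may then start with $H_1\ge1$.

By (9), the conditional probability that $H_t$ grows by a factor of at least $1+\rho$ in every later slot starting with $|S_t|\le\varepsilon n$ is at least
$$\prod_{j\ge0}\Big(1+\frac K{\rho^2(1+\rho)^j}\Big)^{-1}>0.$$
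Since $H_t\le n\max h$, this event forces $|S_\infty|>\varepsilon n$. All bounds are uniform over the class, and decreasing $\varepsilon$ completes the proof. $\blacksquare$

**Proof of Lemma 3:** We first record a bound that is also used below. For a terminal function $g$, define on the tree
$$W_0(v)=g(A_v),\qquad W_j(v)=\min_{p\in\mathcal A(v)}\sum_wp_wW_{j-1}(w).$$
Then
$$(T^jg)(A_v)\ge\mathbb E[W_j(v)\mid A_v].\tag{10}$$
To see this, condition on $A_v^+$, which fixes $\mathcal A(v)$. The expected minimum is at most the minimum of the expectations. Moreover, $A_v^+$ reveals only $A_w$ about the subtree of a child $w$. Induction on $j$ gives (10).

Given any view $A_v$, there is positive probability that all nodes $r$ generations below $v$ have view $B$. On this event, the terminal function $\mathbf 1_B$ gives $W_r(v)\ge\beta^r$. By (10), $g_0:=T^r\mathbf 1_B$ is positive on every view.

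Choose $s>0$ with $\mathbb P(g_0(A_v)<s)\le1/(8C)$. Let $\phi$ be the fraction of children $w$ of $v$ with $g_0(A_w)<s$. Every valid vector gives the other children total probability at least $\beta\xi_v(1-C\phi)$. Therefore
$$\Gamma(A_v)=(Tg_0)(A_v)\ge s\beta\xi_v\big(1-C\,\mathbb E[\phi\mid A_v]\big).$$
We have $\mathbb E[\phi\mid\xi_v]\le1/(8C)$. By Markov's inequality, given $\xi_v$, the event $\mathbb E[\phi\mid A_v]\le1/(2C)$ has probability at least $3/4$. Take $c=s\beta/2$. $\blacksquare$

**Proof of Theorem 2:** Let $B$ be the view whose entries all equal $d$, and condition on $A_v=B$. Fix a complete $\kappa$-ary subtree of depth $r$, with leaves $u_1,\dots,u_N$. The views of these leaves are independent and unaffected by the conditioning.

Use $\Gamma$ as the terminal function. Applying (1) at each level gives
$$W_r(v)\ge b^r\min_i\Gamma(A_{u_i}).$$
Lemma 3 implies $\mathbb P(\Gamma(A_{u_i})>cy)\ge\frac34\mathbb P(\xi>y)$. Hence, by (10),
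$$(T^{2r+1}\mathbf 1_B)(B)\ge cb^r(3/4)^N\int_0^\infty\mathbb P(\xi>y)^N\,dy=\infty.$$
Lemma 2 applies. $\blacksquare$

**Proof of Corollary 1:** For (a), $\mathbb E\xi^{1/N}$ is finite when $(\tau-2)N>1$. Otherwise $\mathbb E\min_i\xi_i=\sum_{x\ge1}\mathbb P(\xi\ge x)^N$ diverges.

For (b), $\mathbb ED^{1+s}<\infty$ is equivalent to $\mathbb E\xi^s<\infty$, so Theorem 1 applies once $\kappa^{-r}\le s$. Conversely, if $r$ is sufficient, Theorem 2 gives $x\,\mathbb P(\xi\ge x)^N\le\mathbb E\min_i\xi_i<\infty$. Thus $\mathbb E\xi^s<\infty$ for $0<s<1/N$.

For (c), $N=1$, and the hypotheses of Theorems 1 and 2 are complementary. $\blacksquare$

**Proof of Theorem 3:** We build a path that every expected-reach policy follows with probability bounded below, using only $(\kappa-1)r+1$ hubs. Put $a=\tau-2$.

*Two estimates.* The values $V_j(v)$ are nondecreasing in $j$ and at least $\xi_v$. Set $\pi_0=d$ and $\pi_j=d(1+\beta\pi_{j-1})$. Induction gives
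$$V_j(v)\ge\pi_j\xi_v/d.\tag{11}$$
Call $v$ *plain* if all entries of $A_v$ equal $d$. A plain node has $V_j(v)=\pi_j$ for $j\le r-1$.

There is also a constant $\Lambda$ such that, for every possible $x$,
$$\mathbb P(V_{r-1}(v)\le\Lambda x\mid\xi_v=x)\ge3/4.\tag{12}$$
For $r=1$, take $\Lambda=1$. Otherwise choose $s$ with $\mathbb P(V_{r-2}(v)>s)\le\gamma/4$. By Markov's inequality, with probability at least $3/4$, at least $x/C$ children have $V_{r-2}\le s$. They can carry the whole total, so $\Lambda=1+\beta s$ works.

*The configuration.* Consider a path $v_0,\dots,v_{2r-1}=u$ of first children. Require each of $v_0,\dots,v_{2r-2}$ to have $d$ children: the next path node, $\kappa-1$ children called *legs*, and $d-\kappa$ plain children.

Fix a possible value $d'>d$ of $\xi$. Let $B$ be the view at $v_0$ in which the legs in generations $1,\dots,r-1$ have $d'$ children and all other entries equal $d$. Take $\Gamma$ and $c$ from Lemma 3 for this view and the expected-reach class.

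Given $A_{v_0}=B$, let $\mathcal E$ be the event that the configuration is present and that:

1. $\Gamma(A_u)\ge c\xi_u$ and $V_{r-1}(u)\le\Lambda\xi_u$;
2. each of the $(\kappa-1)r$ legs in generations $r,\dots,2r-1$ has more than $\Lambda'\xi_u$ children.

The constant $\Lambda'$ is chosen next.

*Every minimizer follows the path.* Work on $\mathcal E$. The $\lceil d/C\rceil$ non-leg children of a path node can carry its whole total. For $i\le2r-2$ and $1\le j\le r-1$, it follows that
$$V_j(v_i)\le d+\beta d\max\{V_{j-1}(v_{i+1}),\pi_{j-1}\}.\tag{13}$$
Together with (11), this gives $V_j(v_i)=\pi_j$ whenever $j\le r-1$ and $i+j\le2r-2$. In generations $1,\dots,r-1$, the path nodes and their plain siblings thus have score $\pi_{r-1}$. By (11), the legs have strictly larger scores.

Iterating (13) from $V_j(u)\le\Lambda\xi_u$ also gives $V_{r-1}(v_i)\le\Lambda'\xi_u$ for all $i$. Here $\Lambda'\ge\pi_{r-1}$ depends only on $d,\beta,r$ and $\Lambda$. With this choice, the legs in generations $r,\dots,2r-1$ also have strictly larger scores than their non-leg siblings.

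Every minimizer therefore gives the legs probability zero. Otherwise some non-leg would be unsaturated, and moving probability to it would lower the objective. By (1), the next path node receives probability at least $b$. With terminal function $\Gamma$, we obtain
$$W_{2r-1}(v_0)\ge b^{2r-1}c\,\xi_u\qquad\text{on }\mathcal E.$$

*Divergence.* Given $B$, the configuration only requires finitely many further nodes to have $d$ children. This has positive probability and places no condition on the subtree of $u$ or on the legs in condition 2. Given $\xi_u$, condition 1 has probability at least $1/2$ by Lemma 3 and (12). Independently, each leg in condition 2 qualifies with probability at least a constant times $\xi_u^{-a}$. By (10), for some $c'>0$,
$$(T^{3r}\mathbf 1_B)(B)\ge c'\,\mathbb E\,\xi^{\,1-a(\kappa-1)r}.$$
The hypothesis says that the exponent on the right is at least $a$, and $\mathbb E\xi^a=\infty$. Lemma 2 completes the proof. $\blacksquare$
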